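# Minimax Risk of the Generalized Additive Partial-Mastery Model with an Unlimited Number of Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized additive partial-mastery cognitive diagnosis model (GaPM-CDM) describes each binary item by a convex combination of monotone curves in attributes that follow a Gaussian copula. In exploratory use, its complexity is controlled by limiting the numbers of attributes and knots. This paper asks whether the response distribution can still be learned when both limits are removed.

For $J$ items and $N\ge J$ respondents, we show that the minimax Kullback–Leibler risk over all GaPM-CDMs is at most of order $\sqrt{J^3/N}$ times a power of $\log N$. Nothing is assumed about the number of attributes, their correlations or the smoothness of the curves, and response probabilities may reach zero and one. A lower bound of order $\sqrt{J^3/N}$ holds for large $J$ when $N$ lies between $J$ and any fixed power of $J$, even if all curves are linear. Up to logarithmic factors, $J^3$ respondents are therefore necessary and sufficient for a fixed accuracy.

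We also study the unpenalized sieve maximum likelihood estimator when $N\ge J\log N$. Its squared Hellinger risk is at most an approximation error plus a term of order $(J^4\log N/N)^{1/3}$, uniformly in the numbers of attributes and knots. Whether this estimator attains the minimax rate is left open.

## 1. Introduction

Cognitive diagnosis models (CDMs) explain the responses to a test or questionnaire through several latent attributes. In an exploratory study the number of attributes is unknown, and each added attribute enlarges the model. With discrete attributes whose joint distribution is unrestricted, the model eventually contains every distribution on the $2^J$ response patterns of a $J$-item test. Learning it then takes exponentially many respondents.

Partial-mastery CDMs (Shang et al., 2021) replace the discrete attributes by scores in $[0,1]$ with a Gaussian copula. Cárdenas-Hurtado et al. (2025) introduced a semiparametric version, the GaPM-CDM, in which each item response function (IRF) is a weighted average of monotone curves. They fit it by sieve marginal maximum likelihood and choose the number $K$ of attributes by cross-validation. They treat the number $L$ of knots as a smoothing parameter, and observe that the shape constraints make the model less complex than its parameter count suggests. This observation leads to our question: how complex is the model if $K$ and $L$ are not limited at all?

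Existing theory for latent variable measurement models does not cover this setting. Douglas (1997) proved consistency for nonparametric IRFs with a single trait. Gu and Xu (2023) let the number of binary attributes grow, at a rate restricted by the size of the data. Wu et al. (2026) established local identifiability of parametric partial-mastery models with a known **Q**-matrix. Cui and Xu (2026a) developed asymptotic theory for marginal maximum likelihood with many observed variables, and Cui and Xu (2026b) studied flexible latent distributions of a specified dimension. We know of no risk bound for partial-mastery models that is polynomial in $J$ and uniform in $K$.

The closest results come from the theory of neural networks, because an IRF of the GaPM-CDM is a mixture of half-space indicators. For such mixtures, the size of the weights can replace the number of terms as the measure of complexity (Barron, 1993, 1994; Bartlett, 1998). With *observed* inputs of dimension $d$, the regression risk is at most of order $\sqrt{d\log N/N}$, and Klusowski and Barron (2017) gave related lower bounds. Here the inputs are hidden and $d=K$ is unlimited, so that bound gives nothing. Work on networks with hidden inputs has addressed expressive power (Lee et al., 2017) and rates that depend on an intrinsic dimension (Chae et al., 2023).

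This paper shows that the minimax Kullback–Leibler risk over all GaPM-CDMs is $\sqrt{J^3/N}$, up to logarithmic factors. The upper bound holds for all $N\ge J$. The lower bound holds for large $J$ and for $N$ between $J$ and any fixed power of $J$. It uses only linear curves, so in this range the nonparametric curves cost at most a logarithmic factor. Per item, the rate is $\sqrt{J/N}$, as if each item were a regression on $J$ observed covariates.

We also show that the sieve estimator satisfies a bound free of $K$ and $L$, with exponent $1/3$ in place of $1/2$. The exponent $1/3$ is what one obtains by approximating each IRF with a few half-spaces and counting parameters. Reaching $1/2$ requires a different argument, which describes the latent space at many resolutions at once.

Section 2 recalls the data analyses that prompted the question. Section 3 defines the model and states the results, and Section 4 discusses their limits. Complete proofs are in the Supplementary Material that follows.

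## 2. Motivating case studies

Cárdenas-Hurtado et al. (2025) analyze patient-reported outcomes from $N=737$ respondents on $J=56$ items. Their final model has five attributes and 19 knots. By their count it has 5,890 parameters, about eight per respondent, and it is fitted without a penalty. The GaPM-CDM nevertheless predicted held-out responses better than its linear counterpart for every $K$ from one to seven. It also had a small predictive advantage in their confirmatory analysis of an English test.

These findings suggest that the parameter count is a poor guide to the predictive behavior of the model. Both comparisons use the log-likelihood of new respondents, and the expected shortfall in that criterion is the Kullback–Leibler risk studied below. Our results describe its order of magnitude. They are not numerically informative at these sample sizes.

## 3. The GaPM-CDM with Unlimited Attributes

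### 3.1 Review of the GaPM-CDM

Let $Z\sim N(0,\Sigma)$, where $\Sigma$ is a $K\times K$ correlation matrix, possibly singular. The mastery scores are $U_k=\Phi(Z_k)$. Given these scores, the entries of the response vector $Y\in\{0,1\}^J$ are independent, with success probabilities

$$
\pi_j(U)=\sum_{k=1}^K\alpha_{jk}\,g_{jk}(U_k),\qquad \alpha_{jk}\ge0,\quad \sum_{k=1}^K\alpha_{jk}=1. \tag{1}
$$

Each $g_{jk}$ is continuous and nondecreasing on $[0,1]$, with $g_{jk}(0)=0$ and $g_{jk}(1)=1$. A **Q**-matrix, if available, sets some weights to zero.

Let $\mathcal P_J$ be the set of all distributions of $Y$ obtained in this way, for any finite $K$. Let $\mathcal P_J^{\rm lin}$ be the subset obtained with $g_{jk}(u)=u$ and positive definite $\Sigma$.

### 3.2 Minimax Risk

For distributions on $\{0,1\}^J$, write

$$
\mathrm{KL}(P\|Q)=\sum_yP(y)\log\frac{P(y)}{Q(y)},\qquad h^2(P,Q)=\sum_y\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2.
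$$

Recall that $h^2\le\min(2,\mathrm{KL})$. The minimax risks of a class $\mathcal P$ are

$$
\mathcal R_{\rm KL}(\mathcal P,N)=\inf_{\hat P}\sup_{P\in\mathcal P}\mathbb E\,\mathrm{KL}(P\|\hat P),\qquad
\mathcal R_{\rm H}(\mathcal P,N)=\inf_{\hat P}\sup_{P\in\mathcal P}\mathbb E\,h^2(P,\hat P).
$$

Here $\hat P$ is any distribution computed from $N$ independent response vectors with law $P$.

**Theorem 3.1 (Minimax risk).**

(a) *There is an absolute constant $C$ such that, for all $N\ge J\ge2$,*

$$
\mathcal R_{\rm H}(\mathcal P_J,N)\le\mathcal R_{\rm KL}(\mathcal P_J,N)\le C\sqrt{J^3/N}\,(\log N)^{10}.
$$

(b) *For every $A\ge1$ there are $c_A>0$ and $J_A$ such that, if $J\ge J_A$ and $J\le N\le J^A$, then*

$$
\mathcal R_{\rm KL}(\mathcal P_J^{\rm lin},N)\ge c_A\sqrt{J^3/N},\qquad
\mathcal R_{\rm H}(\mathcal P_J^{\rm lin},N)\ge c_A\min\big(1,\sqrt{J^3/N}\big).
$$

The proof of (a) uses the fact that one respondent's answers reveal little about most latent directions. We construct nested subspaces of dimension about $2^rJ$, outside which the answers explain at most a fraction $2^{-r}$ of the variance in any direction, on average. For a target error $\eta$ per item, we sample $2^{-r}/\eta$ half-spaces from each IRF and record only their projections on the $r$th subspace. Each resolution then costs about $J^2/\eta$ numbers.

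The main step is to show that these records predict a response vector with loss about $J\eta$, even though they do not themselves define a model. Balancing $J\eta$ against $J^2/(N\eta)$ gives the rate.

**Remark 3.1 (Two sample-size thresholds).** Up to logarithmic factors, the minimax excess log-loss *per item* vanishes when $N$ is large compared with $J$. The excess loss for the *whole response vector* vanishes when $N$ is large compared with $J^3$. By part (b), neither power of $J$ can be lowered. For comparison, a normal-ogive factor model with any number of factors is determined by only $J(J+1)/2$ thresholds and correlations.

**Remark 3.2 (Role of the copula).** The Gaussian copula cannot be replaced by an arbitrary one. With an arbitrary copula, $K=J$ and one steep curve per item, model (1) approximates every distribution on $\{0,1\}^J$. The required sample size is then exponential in $J$.

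### 3.3 Estimation by Sieve Maximum Likelihood

Let $\ell(P)=\sum_{i=1}^N\log P(y_i)$ be the marginal log-likelihood of response vectors $y_1,\dots,y_N$. A sieve $\mathcal M\subset\mathcal P_J$ is obtained by fixing $K$ and taking the curves to be piecewise linear with given knots. The sieve marginal maximum likelihood estimator (SMMLE) is a global maximizer of $\ell$ over $\mathcal M$.

**Theorem 3.2 (A bound free of $K$ and $L$).** *Let $J\ge2$, $N\ge3$ and $N\ge J\log N$. Suppose the data are independent draws from an arbitrary distribution $P^*$ on $\{0,1\}^J$. Then, for an absolute constant $C$,*

$$
\mathbb E\sup_{P\in\mathcal P_J}\Big\{\ell(P)-\ell(P^*)+\frac N2h^2(P,P^*)\Big\}\le C\,(N^2J^4\log N)^{1/3}. \tag{2}
$$

*Consequently, if $\hat P$ maximizes $\ell$ over any $\mathcal M\subset\mathcal P_J$, then*

$$
\mathbb E\,h^2(\hat P,P^*)\le2\inf_{P\in\mathcal M}\mathrm{KL}(P^*\|P)+2C\Big(\frac{J^4\log N}{N}\Big)^{1/3}. \tag{3}
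$$

**Remark 3.3 (Effective degrees of freedom).** In a correctly specified regular parametric model, $\mathbb E\{\sup\ell-\ell(P^*)\}$ is approximately half the number of parameters. Inequality (2) bounds this quantity for all choices of attributes and knots at once, including choices made from the data. Per observed binary response, the bound is of order $(J\log N/N)^{1/3}$. Enlarging the sieve never increases the right side of (3).

## 4. Discussions

Convex weights, monotone curves and a Gaussian copula together make the response distribution learnable from polynomially many respondents, with no limit on the number of attributes. The results concern this distribution only. They do not imply that $K$, $\Sigma$ or the curves can be recovered. Choosing $K$ remains important for interpretation, and a small $K$ may predict better when it is adequate.

The estimator behind Theorem 3.1(a) comes from a minimax argument. It need not belong to $\mathcal P_J$, and we give no efficient algorithm for it. For the SMMLE, our bound requires about $J^4$ respondents for a fixed Hellinger accuracy, and we do not know whether $J^3$ suffice. We have not tried to optimize the power of the logarithm.

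Some restriction on $N$ in Theorem 3.1(b) is unavoidable, because for fixed $J$ the multinomial rate $2^J/N$ eventually takes over. The rate for sample sizes between the polynomial and exponential regimes is not determined here.

# Supplementary Material

Section A collects notation and standard results. Sections B and C prove the two parts of Theorem 3.1, and Section D proves Theorem 3.2.

## A. Notation and standard results

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $\Lambda=\log N$ and $\mu(f)=\int f\,d\mu$. Orthogonal projection on $V$ is $\Pi_V$, Shannon entropy is $\mathbb H$, and mutual information is $I$. For arguments in $[0,1]$, $\mathrm{KL}$ and $h$ refer to Bernoulli distributions.

Write $Z_k=\langle w_k,G\rangle$, with $G$ standard normal in $\mathbb R^K$ and $|w_k|=1$. An *atom* is a pair $H=(w,\tau)$ of a unit vector and a real threshold. Each $g_{jk}\circ\Phi$ is a distribution function. Draw $k$ with probability $\alpha_{jk}$, draw $\tau$ from $g_{jk}\circ\Phi$, and let $\mu_j$ be the law of $(w_k,\tau)$. Then

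$$
\pi_j=\int\mathbf 1\{\langle w,G\rangle\ge\tau\}\,d\mu_j(w,\tau). \tag{A.1}
$$

We index models by $\theta=(K,\mu_1,\dots,\mu_J)$. Rotating all directions together does not change the response distribution.

We use the following known results.

**(F1)** For any family $\{P_\theta\}$ on a finite set, $\inf_Q\sup_\theta\mathrm{KL}(P_\theta\|Q)=\sup I(\theta;X)$. Here $X\sim P_\theta$, and the last supremum is over finitely supported priors (the redundancy–capacity theorem; see Haussler, 1997).

**(F2)** Let $\mathrm{Ent}(f)=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$. If $\Xi,\hat\Xi$ are jointly normal with squared correlation $\lambda$, and $f\ge0$ is bounded, then $\mathrm{Ent}(\mathbb E[f(\Xi)\mid\hat\Xi])\le\lambda\,\mathrm{Ent}(f(\Xi))$. This is the entropy decay of the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5).

**(F3)** For $x\ge0$,

$$
(\sqrt x-1)^2\le x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2.
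$$

Hence $\mathbb E(\sqrt f-\sqrt{\mathbb Ef})^2\le\mathrm{Ent}(f)$, and $\mathrm{KL}(P\|Q)\le C\{1+\log\max(P/Q)\}\,h^2(P,Q)$.

**(F4)** A polynomial $f$ of degree at most $d$ in independent uniform signs satisfies $\|f\|_4^2\le3^d\|f\|_2^2$ (Bonami's lemma; O'Donnell, 2014, Chapter 9).

**(F5)** Half-spaces in $\mathbb R^D$ cut out at most $(N+1)^{D+1}$ subsets of $N$ given points (Sauer's lemma).

We also use the inequalities of Bernstein, Fano and Pinsker in their usual forms.

Several ideas in the proofs are adapted from other settings. Sampling the terms of a convex combination is Maurey's method (Pisier, 1981; Barron, 1993). Using fewer samples at finer resolutions is the idea of multilevel Monte Carlo (Giles, 2008). Lemma B.1 and the repeated probes of Section B5 are related to the conditioning arguments of Montanari (2008) and Raghavendra and Tan (2012). The passage between information and risk follows Haussler and Opper (1997) and Yang and Barron (1999). Section D uses square-root likelihood ratios, in the tradition of Wong and Shen (1995).

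## B. Proof of Theorem 3.1(a)

The upper bound rests on the following proposition.

**Proposition B.1.** *There is an absolute constant $N_0$ with the following property. Let $N\ge\max(N_0,J)$, and let $\eta=2^{-R}\in[1/N,1/2]$ for an integer $R$. One can attach to every $\theta$ a random message $M$, independent of the responses given $\theta$, such that:*

1. *$M$ takes values in a fixed set of size at most $\exp(CJ^2\Lambda^{14}/\eta)$;*
2. *under every finitely supported prior, one response vector $Y$ satisfies $I(\theta;Y\mid M)\le CJ\Lambda^5\eta$.*

We first deduce the theorem. The response vectors are independent and identically distributed given $(\theta,M)$, so

$$
I(\theta;y_1,\dots,y_{N+1})\le\mathbb H(M)+(N+1)\,I(\theta;Y\mid M).
$$

Apply (F1) to the laws $P^{\otimes(N+1)}$, $P\in\mathcal P_J$, and take a nearly optimal $Q$. Define

$$
\hat P=\frac1{N+1}\sum_{i=0}^NQ(y_{i+1}=\cdot\mid y_1,\dots,y_i).
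$$

Convexity and the chain rule give, for every $P\in\mathcal P_J$,

$$
\mathbb E\,\mathrm{KL}(P\|\hat P)\le\frac{\mathrm{KL}(P^{\otimes(N+1)}\|Q)}{N+1}\le C\Big(\frac{J^2\Lambda^{14}}{N\eta}+J\Lambda^5\eta\Big).
$$

Put $x=\Lambda^5\sqrt{J/N}$. If $N\ge N_0$ and $x\le1/2$, the choice $\eta\in(x/2,x]$ proves (a). Otherwise the uniform distribution, whose risk is at most $J\log2$, already satisfies the bound.

It remains to prove Proposition B.1.

### B1. Nested subspaces

Let $T\le N$ be a positive integer, to be chosen in Section B5. No constant in Sections B1–B4 depends on $T$. Put $\delta=N^{-3}$ and $m_r=2^{R-r}$.

Fix $\theta$. For every item $j$, draw the following atoms independently from $\mu_j$, and independently of $G$:

- one *response atom*;
- for each level $r=0,\dots,R$, a list of $T$ *probe atoms*;
- for each level $r=0,\dots,R$, a list of $m_r$ *reserve atoms*.

Call the response and probe atoms *active*. Enumerate them as $(w_i,\tau_i)$, $i\le n$, where $n=J\{1+T(R+1)\}\le CJT\Lambda$. For a subspace $B$, define the random operators on $B$

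$$
S_B=\mathrm{Id}+\delta^{-2}\sum_{i=1}^n(\Pi_Bw_i)(\Pi_Bw_i)^\top,\qquad \Gamma_B=\mathrm{Id}-S_B^{-1}.
$$

Suppose each $\langle w_i,\Pi_BG\rangle$ is observed with independent $N(0,\delta^2)$ noise. Then, for given atoms, $\Gamma_B$ is the covariance of the posterior mean of $\Pi_BG$.

**Lemma B.1.** *There are nonrandom subspaces $\{0\}=V_0\subset V_1\subset\dots\subset V_{R+1}=\mathbb R^K$, depending on $\theta$, with the following property. For $0\le r\le R$ and $B_r=V_{r+1}\cap V_r^\perp$,*

$$
\dim V_r\le C2^rn\Lambda,\qquad \mathbb E\,\Gamma_{B_r}\preceq2^{-r}\mathrm{Id}.
$$

*Proof.* Let $F(B)=\mathbb E\log\det S_B$. Hadamard's inequality, applied to the corresponding $n\times n$ determinant, gives $0\le F(B)\le n\log(1+\delta^{-2})$.

Let $e\in B$ be a unit vector and put $B'=B\cap e^\perp$. The operator $S_{B'}$ is the compression of $S_B$ to $B'$. By Cramer's rule,

$$
\frac{\det S_{B'}}{\det S_B}=e^\top S_B^{-1}e=1-e^\top\Gamma_Be.
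$$

Thus $F(B')\le F(B)-e^\top(\mathbb E\Gamma_B)e$.

Construct the subspaces in the order $r=R,\dots,0$. Start with $B=V_{r+1}$. While some unit vector $e\in B$ has $e^\top(\mathbb E\Gamma_B)e>2^{-r}$, replace $B$ by $B\cap e^\perp$. This stops after at most $2^rn\log(1+\delta^{-2})$ steps. Let $V_r$ be the span of the removed vectors. For $r=0$ nothing is removed, because $\Gamma_B\preceq\mathrm{Id}$. ∎

After a rotation, we may assume that each $V_r$ is spanned by the first $\dim V_r$ coordinate vectors.

### B2. Probes and the message

Let $\xi_{b,i}$ and $\xi_i$ be further independent standard normal variables, and put

$$
X_{b,i}=\langle w_i,\Pi_{B_b}G\rangle+\delta\xi_{b,i},\qquad 0\le b\le R.
$$

For $0\le s\le R+1$, the *level-$s$ bit* of active atom $i$ is

$$
\mathbf 1\Big\{\sum_{b<s}X_{b,i}+\varsigma_s(w_i)\xi_i\ge\tau_i\Big\},\qquad
\varsigma_s(w)^2=1-|\Pi_{V_s}w|^2+(R+1-s)\delta^2. \tag{B.1}
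$$

Given $G$ and the atom $H=(w,\tau)$, this bit has success probability

$$
\psi_s(H,G)=\Phi\left(\frac{\langle\Pi_{V_s}w,G\rangle-\tau}{\sqrt{1-|\Pi_{V_s}w|^2+(R+1)\delta^2}}\right).
$$

By (A.1), we may realize $Y_j$ as $\mathbf 1\{\langle w,G\rangle\ge\tau\}$, using the response atom of item $j$. Let $\tilde Y_j$ be the level-$(R+1)$ bit of that atom. The two differ with probability at most $\delta\sqrt{R+1}$. A Bernoulli($p$) variable has entropy at most $2\sqrt p$, so

$$
\mathbb H(Y\mid\tilde Y)\le CJ\eta. \tag{B.2}
$$

A probe atom of level $r$ reports its level-$r$ bit and, if $r\ge1$, its level-$(r-1)$ bit. *Round $t$ of item $j$* consists of the reports of that item's $t$th probe atom at every level. These rounds exist only in the proof.

The message $M$ lists $\dim V_0,\dots,\dim V_R$. For every probe or reserve atom of level $r$, it also lists:

- the coordinates of $\Pi_{V_r}w$;
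- the number $\varsigma_r(w)$ and, if $r\ge1$, the number $\varsigma_{r-1}(w)$;
- the threshold, truncated to $[-N^{20},N^{20}]$.

All real numbers are rounded to multiples of $N^{-20}$. The logarithm of the number of possible messages is at most

$$
C\Lambda J\sum_{r=0}^R(T+m_r)\,2^rn\Lambda\le CJ^2T^2\Lambda^4/\eta. \tag{B.3}
$$

Now fix a finitely supported prior. Let $\Theta$ consist of $\theta$ and all probe and reserve atoms, so that $M$ is a function of $\Theta$. Let $W_{\rm pr}$ be the collection of all rounds of all items. We claim that

$$
I(\Theta;W_{\rm pr}\mid M)\le C\eta. \tag{B.4}
$$

To see this, recompute the bits (B.1) from the rounded numbers, using the same Gaussian variables, and call the result $W^\circ$. Its law given $\Theta$ depends only on $M$, so $I(\Theta;W^\circ\mid M)=0$.

For given atoms, the Gaussian variable in (B.1) has variance between $1$ and $2$. Since $\dim V_r\le CN^5$ for $r\le R$, rounding changes it by at most $CN^{-17}$ in $L^2$. A bit can change only if this perturbation exceeds $N^{-10}$, or the variable lies within $2N^{-10}$ of its threshold, or its absolute value exceeds $N^{20}-1$. This has probability at most $CN^{-10}$. There are at most $2n\le CN^3$ bits, so $\mathbb H(W_{\rm pr}\mid W^\circ)\le CN^{-2}$. This proves (B.4).

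### B3. Posterior probabilities at different levels

Fix $\theta$, and let $W$ be any fixed subcollection of the bits $\tilde Y_j$ and the rounds. Let $\mathcal W$ be the $\sigma$-field generated by $W$ and the probe atoms. For an arbitrary atom $H$, put

$$
a_r(H)=\mathbb E[\psi_r(H,G)\mid\mathcal W],\qquad a=a_{R+1}.
$$

The next lemma splits $a_r-a$ into two parts. One is uniformly small, and the other is small in mean square relative to the mean of $a$. This split is what allows response probabilities near zero.

**Lemma B.2.** *Let $\mu$ be any fixed probability measure on atoms, and put $\bar q=\mu(a)+\eta$. For each $0\le r\le R$ there are a number $\epsilon_r\in[0,1]$ and functions $v_r$ and $u_r\ge0$ on atoms, all $\mathcal W$-measurable, such that $\mathbb E\epsilon_r\le C\Lambda2^{-r}$ and*

$$
|a_r-a-v_r|\le\epsilon_r,\qquad \mu(v_r^2)\le4\epsilon_r\bar q,\qquad a_r\le u_r+\epsilon_r,\qquad \mu(u_r)\le4\bar q. \tag{B.5}
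$$

*Proof.* Let $\mathcal X$ be generated by the active atoms, $\Pi_{V_r}G$, all $X_{b,i}$ and all $\xi_i$. Then $\mathcal W\subset\mathcal X$. Put

$$
\phi(H)=\mathbb E[\psi_{R+1}(H,G)\mid\mathcal X],\qquad \phi_r(H)=\psi_r(H,G).
$$

Fix $H=(w,\tau)$, and condition on the active atoms and on $\Pi_{V_r}G$. With a fresh standard normal $\xi$, define

$$
\Xi=\langle w-\Pi_{V_r}w,G\rangle+\delta\sqrt{R+1}\,\xi,\qquad \hat\Xi=\mathbb E[\Xi\mid\mathcal X].
$$

The event $\{\Xi\ge\tau-\langle\Pi_{V_r}w,G\rangle\}$ has probability $\phi_r(H)$. By joint normality, its probability given $\hat\Xi$ is $\phi(H)$. The blocks $B_b$ contribute independently, so the squared correlation of $\Xi$ and $\hat\Xi$ is

$$
\lambda=\frac{\sum_{b\ge r}(\Pi_{B_b}w)^\top\Gamma_{B_b}(\Pi_{B_b}w)}{|w-\Pi_{V_r}w|^2+(R+1)\delta^2}.
$$

This depends only on the active atoms, which are independent of $G$. Lemma B.1 gives $\mathbb E\lambda\le2^{-r}$. By (F2) and (F3),

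$$
\mathbb E\big[(\sqrt\phi-\sqrt{\phi_r})^2\mid\Pi_{V_r}G\big]\le2^{-r}\phi_r\log(1/\phi_r)\le2^{-r}(1+\Lambda)(\phi_r+\eta).
$$

The last step uses $x\log(1/x)\le x\log(1/\eta)+\eta$. Since $\phi_r$ depends on $G$ only through $\Pi_{V_r}G$, the variable

$$
\zeta=\frac{\mu\big((\sqrt\phi-\sqrt{\phi_r})^2\big)}{\mu(\phi_r)+\eta}
$$

satisfies $\mathbb E\zeta\le(1+\Lambda)2^{-r}$.

Let $\mathcal E=\{\zeta\le1/4\}$. On $\mathcal E$, the triangle inequality gives

$$
\sqrt{\mu(\phi_r)+\eta}\le\sqrt{\mu(\phi)+\eta}+\tfrac12\sqrt{\mu(\phi_r)+\eta}.
$$

Using also $|\phi_r-\phi|\le2|\sqrt{\phi_r}-\sqrt\phi|$, we obtain on $\mathcal E$

$$
\mu(\phi_r)+\eta\le4\{\mu(\phi)+\eta\},\qquad \mu\big((\phi_r-\phi)^2\big)\le16\zeta\{\mu(\phi)+\eta\}. \tag{B.6}
$$

Define

$$
\epsilon_r=\mathbb E[\min(4\zeta,1)\mid\mathcal W],\qquad
v_r=\mathbb E[(\phi_r-\phi)\mathbf 1_{\mathcal E}\mid\mathcal W],\qquad
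u_r=\mathbb E[\phi_r\mathbf 1_{\mathcal E}\mid\mathcal W].
$$

The first and third bounds in (B.5) follow from $\mathbb P(\mathcal E^c\mid\mathcal W)\le\epsilon_r$. The fourth follows from (B.6), because $\mathbb E[\mu(\phi)+\eta\mid\mathcal W]=\bar q$. For the second, the Minkowski and Cauchy–Schwarz inequalities give

$$
\|v_r\|_{L^2(\mu)}\le2\,\mathbb E\Big[\sqrt{\min(4\zeta,1)\{\mu(\phi)+\eta\}}\ \Big|\ \mathcal W\Big]\le2\sqrt{\epsilon_r\bar q}.\qquad∎
$$

### B4. Comparing a response with a round of probes

For $1\le j\le J$ and $0\le t\le T$, let $W_{j,t}$ consist of $\tilde Y_1,\dots,\tilde Y_{j-1}$, the first $t$ rounds of item $j$, and all rounds of the items after $j$. Put $I_{j,t}=I(\Theta;W_{j,t}\mid M)$.

**Lemma B.3.** *There is an absolute constant $C_0\ge1$ such that, with $\beta=C_0\Lambda^4$, for all $j$ and all $t<T$,*

$$
I(\Theta;\tilde Y_j\mid M,W_{j,t})\le\beta\,(I_{j,t+1}-I_{j,t}+\Lambda\eta).
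$$

*Proof.* Write $W=W_{j,t}$, $\mu=\mu_j$ and $\iota=I_{j,t+1}-I_{j,t}$. Thus $\iota$ is the information about $\Theta$ in round $t+1$ of item $j$, given $(M,W)$.

Given $(\theta,\mathcal W)$, the reserve atoms of item $j$ are independent draws from $\mu$ and are independent of $G$. Denote those of level $r$ by $H_{ri}$, $i\le m_r$, and their empirical measure by $\hat\mu_r$. Since $W$ does not involve the response atom of item $j$,

$$
q:=\mathbb P(\tilde Y_j=1\mid\Theta,W)=\mu(a).
$$

Apply Lemma B.2, in which now $\bar q=q+\eta$. Extend (B.5) to $r=-1$ by setting $a_{-1}=u_{-1}=v_{-1}=0$ and $\epsilon_{-1}=1$.

*Step 1: two copies.* Let $\Theta'$ be a conditionally independent copy of $\Theta$ given $(M,W)$. A prime marks a quantity computed from $(\Theta',W)$. This pair has the same law as $(\Theta,W)$.

Consider any bit with success probability $p$ given $(\Theta,W)$, and put $\bar p=\mathbb E[p\mid M,W]$. Its information about $\Theta$, given $(M,W)$, is

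$$
\mathbb E\,\mathrm{KL}(p\|\bar p)\ge\mathbb E\,h^2(p,\bar p)\ge\tfrac14\,\mathbb E\,h^2(p,p'). \tag{B.7}
$$

For the level-$s$ bit of a probe atom $H$ in round $t+1$, we have $p=a_s(H)$, and the left side of (B.7) is at most $\iota$.

This probe atom has not been used in $W$, and the message records probe and reserve atoms in the same way. Hence the law of $(\Theta,\Theta',W)$ is unchanged if, in both copies, we exchange it with a reserve atom of the same item and level. The functions $a_s$ and $a_s'$ are also unchanged. Therefore

$$
d_{ri}^2=\sum_{s\in\{r-1,r\}}h^2\big(a_s(H_{ri}),a_s'(H_{ri}')\big)\quad\text{satisfies}\quad\mathbb E\,d_{ri}^2\le8\iota. \tag{B.8}
$$

*Step 2: a multilevel estimate of $q$.* Let $e\ge\epsilon_s$. By (B.5), $a_s-e$ equals $a+v_s$ plus a term in $[-2e,0]$. It follows that

$$
|(a_s-e)_+-a|\le|v_s|+\min(a,2e),\qquad \mu\big(\{(a_s-e)_+-a\}^2\big)\le12e\bar q. \tag{B.9}
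$$

Let $e_s$ be the smallest positive multiple of $\eta$ that is at least $2\max(\epsilon_s,\epsilon_s')$. Then $e_s\le2$, and

$$
\mathbb E\,e_s/m_r\le C\Lambda\eta\qquad\text{for }s\in\{r-1,r\}. \tag{B.10}
$$

Use the same thresholds in both copies. That is, put $c_s=(a_s-e_s)_+$ and $c_s'=(a_s'-e_s)_+$, and define

$$
\hat q=\sum_{r=0}^R\hat\mu_r(c_r-c_{r-1}),\qquad \hat q'=\sum_{r=0}^R\hat\mu_r'(c_r'-c_{r-1}').
$$

Write $\Psi(\omega)=\sqrt{\omega(\bar q+\bar q')}+\omega$. Call a random variable *small* if, outside an event of probability $CN^{-2}$, its absolute value is at most $\Psi(\omega)$ for some random $\omega\ge0$ with

$$
\mathbb E\omega\le C\Lambda(\iota+\Lambda\eta).
$$

Note that $\sum_{k=1}^{k_0}\Psi(\omega_k)\le\Psi(k_0\sum_k\omega_k)$. We show that $q-q'$ is a sum of at most $C\Lambda$ small terms.

*Step 3: the sampling error.* Since $c_{-1}=0$,

$$
\hat q-q=\mu(c_R-a)+\sum_{r=0}^R(\hat\mu_r-\mu)\{(c_r-a)-(c_{r-1}-a)\}.
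$$

The first term is small by (B.9), (B.10) and $m_R=1$. For $s\in\{r-1,r\}$, write $c_s-a=f+f_{e_s}$, where

$$
f=(a_s-\epsilon_s)_+-a,\qquad f_e=(a_s-e)_+-(a_s-\epsilon_s)_+.
$$

The function $f$ is determined by $(\theta,\mathcal W)$. By (B.9), $\omega=\{(\hat\mu_r-\mu)f\}^2/\bar q$ has mean at most $12\,\mathbb E\epsilon_s/m_r$. So $(\hat\mu_r-\mu)f$ is small.

For each fixed $e\ge\epsilon_s$, we have $|f_e|\le e$, and (B.9) gives $\mu(f_e^2)\le48e\bar q$. Apply Bernstein's inequality given $(\theta,\mathcal W)$, with a union bound over the at most $2N$ positive multiples of $\eta$ in $[\epsilon_s,2]$. Outside an event of probability $N^{-2}$,

$$
|(\hat\mu_r-\mu)f_e|\le\Psi(C\Lambda e/m_r)\qquad\text{for all these }e.
$$

This includes $e=e_s$, even though $e_s$ depends on $\Theta'$. By (B.10), $(\hat\mu_r-\mu)f_{e_s}$ is small. The same argument applies to $\hat q'-q'$.

*Step 4: the difference between the estimates.* Fix $r$. Put $x_i=(c_r-c_{r-1})(H_{ri})$ and $z_i=(u_r+u_{r-1})(H_{ri})$. Level $r$ contributes $m_r^{-1}\sum_i(x_i-x_i')$ to $\hat q-\hat q'$.

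For numbers $p\ge p'\ge0$,

$$
(p-e)_+-(p'-e)_+\le2\sqrt p\,(\sqrt p-\sqrt{p'})\,\mathbf 1\{p>e\}.
$$

If $a_s(H)>e_s$, then $a_s(H)\le2u_s(H)$, by (B.5) and $e_s\ge2\epsilon_s$. The same holds in the primed copy. Together with (B.9), this gives two bounds:

$$
|x_i-x_i'|\le Cd_{ri}\sqrt{z_i+z_i'},\qquad |x_i|\le\sum_{s\in\{r-1,r\}}\{|v_s(H_{ri})|+2e_s\}. \tag{B.11}
$$

Given $(\theta,\mathcal W)$, the variables $\min\{z_i/(m_r\bar q),1\}$ are independent, lie in $[0,1]$, and have means summing to at most $8$. By a Chernoff bound, their sum is at most $C\Lambda$ outside an event of probability $N^{-2}$. The same is true in the primed copy.

Call $i$ *heavy* if $z_i>m_r\bar q$ or $z_i'>m_r\bar q'$, and *light* otherwise. Outside the two exceptional events, there are at most $C\Lambda$ heavy indices, and

$$
m_r^{-1}\sum_{i\text{ light}}(z_i+z_i')\le C\Lambda(\bar q+\bar q').
$$

By the first bound in (B.11) and the Cauchy–Schwarz inequality, the light indices contribute at most $\Psi(C\Lambda m_r^{-1}\sum_id_{ri}^2)$. This is small by (B.8). For the heavy indices, the second bound gives

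$$
\frac1{m_r}\sum_{i\text{ heavy}}|x_i|\le\sum_{s\in\{r-1,r\}}\left\{\sqrt{\frac{C\Lambda\,\hat\mu_r(v_s^2)}{m_r}}+\frac{C\Lambda e_s}{m_r}\right\}.
$$

This is small by (B.10), because $\mathbb E[\hat\mu_r(v_s^2)/\bar q]\le4\,\mathbb E\epsilon_s$. The primed sum is handled in the same way.

*Step 5: conclusion.* Adding the terms, we find that $|q-q'|\le\Psi(\Omega)$ outside an event of probability $C\Lambda N^{-2}$, where

$$
\mathbb E\Omega\le C\Lambda^3(\iota+\Lambda\eta).
$$

Since also $|q-q'|\le\bar q+\bar q'$, it follows there that $(q-q')^2/(\bar q+\bar q')\le4\Omega$. Separating the cases $q+q'\ge2\eta$ and $q+q'<2\eta$ shows that

$$
(\sqrt q-\sqrt{q'})^2\le\frac{2(q-q')^2}{\bar q+\bar q'}+2\eta.
$$

Hence $\mathbb E(\sqrt q-\sqrt{q'})^2\le C\Lambda^3(\iota+\Lambda\eta)$.

The reflection $(w,\tau)\mapsto(-w,-\tau)$ turns $\psi_s$ into $1-\psi_s$. Lemma B.2, applied to the reflected measure, therefore gives (B.5) for $1-a_r$ and $1-a$. The bound (B.8) is unaffected by complementation. Repeating the argument for $1-q$ and adding, we obtain

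$$
\mathbb E\,h^2(q,q')\le C\Lambda^3(\iota+\Lambda\eta).
$$

Finally, let $q^*=(1-\eta)q'+\eta/2$. Given $(M,W)$, it is independent of $q$, and the conditional mean of $q$ minimizes expected Kullback–Leibler loss. By (F3),

$$
I(\Theta;\tilde Y_j\mid M,W)\le\mathbb E\,\mathrm{KL}(q\|q^*)\le C\Lambda\{\mathbb E\,h^2(q,q')+\eta\}\le C_0\Lambda^4(\iota+\Lambda\eta).\qquad∎
$$

### B5. Proof of Proposition B.1

Take $T=\lceil\beta\Lambda\rceil$, which is at most $N$ when $N_0$ is large. Part 1 follows from (B.3).

For part 2, we exchange the probes for the responses one item at a time. Set $W_{J+1,T}=\tilde Y$ and $I_{J+1,T}=I(\Theta;\tilde Y\mid M)$. For every $j$ and $t$, the collection $W_{j+1,T}$ is contained in $(W_{j,t},\tilde Y_j)$. Thus

$$
I_{j+1,T}\le I_{j,t}+I(\Theta;\tilde Y_j\mid M,W_{j,t}).
$$

Put $x=I_{j+1,T}-\beta\Lambda\eta$. The case $t=0$ gives $x-I_{j,0}\le\log2$. For $t<T$, Lemma B.3 gives $x-I_{j,t}\le\beta(I_{j,t+1}-I_{j,t})$, which is equivalent to

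$$
x-I_{j,t+1}\le(1-1/\beta)(x-I_{j,t}).
$$

Therefore $x-I_{j,T}\le e^{-T/\beta}\le1/N\le\eta$, and so

$$
I_{j+1,T}\le I_{j,T}+C\Lambda^5\eta.
$$

Sum over $j$ and note that $W_{1,T}=W_{\rm pr}$. By (B.2) and (B.4),

$$
I(\theta;Y\mid M)\le I(\Theta;\tilde Y\mid M)+\mathbb H(Y\mid\tilde Y)\le CJ\Lambda^5\eta.\qquad∎
$$

## C. Proof of Theorem 3.1(b)

### C1. A hypercube of linear models

Fix an even integer $d>A$. Constants $c_d$ and $C_d$ depend only on $d$. In this section let $n=\lfloor J/3\rfloor$, and let $m$ be one of

$$
m_{\rm KL}=\lceil\sqrt{20N/n}\,\rceil,\qquad m_{\rm H}=\max(J,m_{\rm KL}).
$$

For large $J$ we have $m\le\binom nd$. Choose a family $\mathcal S$ of $m$ distinct $d$-element subsets of $\{1,\dots,n\}$.

Let $G$ and $G'$ be independent standard normal vectors in $\mathbb R^n$. Put $\varphi(x)=2\Phi(x/\sqrt3)-1$, an odd function with $|\varphi'|\le1$. For $S\in\mathcal S$ and $v\in\{-1,1\}^n$, define

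$$
F_{S,v}=2^{-d}\sum_{\varepsilon\in\{-1,1\}^S}\Big(\prod_{k\in S}\varepsilon_k\Big)\,
\varphi\left(\frac{\sum_{k\in S}\varepsilon_kG_k+n^{-1/2}\langle v,G'\rangle}{\sqrt{d+1}}\right).
$$

This function is bounded by one. It is odd in each $G_k$ with $k\in S$, and does not depend on the other $G_k$.

Code responses as $\pm1$, independent given $(G,G')$. The first $2n$ responses are $A_1,\dots,A_n$ and $A_1',\dots,A_n'$, with conditional means $\varphi(G_k)$ and $\varphi(G_k')$. Marginally, they are independent uniform signs. Each of the other $J-2n$ responses $X_j$ has conditional mean

$$
x_j=\frac1{2m}\sum_{S\in\mathcal S}F_{S,\sigma_{jS}},\qquad \sigma_{jS}\in\{-1,1\}^n.
$$

Write $P_\sigma$ for the resulting distribution. The array $\sigma=(\sigma_{jSl})$ has $B=(J-2n)mn$ entries.

Each $P_\sigma$ belongs to $\mathcal P_J^{\rm lin}$. Indeed, the sign in front of each $\varphi$ can be moved inside it. The argument of each $\varphi$ is then a linear form $x$ in $(G,G')$ with unit variance. Give each such term its own attribute $Z=(x+\xi)/\sqrt2$, with a fresh standard normal $\xi$. Then $\mathbb E[2\Phi(Z)-1\mid G,G']=\varphi(x)$. Assign the unused weight $1/2$ of each $X_j$ to an independent attribute of its own. Every attribute enters only one item, so integrating out the fresh variables gives the stated model. Its correlation matrix satisfies $\Sigma\succeq\frac12\mathrm{Id}$.

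**Lemma C.1.** *If $\sigma$ and $\sigma'$ differ in one entry, then $\mathrm{KL}(P_\sigma\|P_{\sigma'})\le2/(m^2n)\le1/(10N)$. Moreover, there is a number $\gamma$, depending only on $d$ and $n$, such that $|\gamma|\ge c_d/\sqrt n$ and*

$$
\mathbb E_\sigma\Big[X_jA_l'\prod_{k\in S}A_k\Big]=\frac{\gamma\,\sigma_{jSl}}{2m}. \tag{C.1}
$$

*Proof.* Given $(G,G')$, the success probability of $X_j$ lies in $[1/4,3/4]$. Changing $\sigma_{jSl}$ changes it by at most $|G_l'|/(2m\sqrt n)$. The first claim follows by revealing $(G,G')$ and using $\mathrm{KL}(p\|q)\le(p-q)^2/\{q(1-q)\}$.

In (C.1), each term of $x_j$ with $S'\ne S$ contributes zero, because it does not depend on $G_k$ for $k\in S\setminus S'$. Changing the signs of coordinates in the remaining term gives (C.1), with

$$
\gamma=\mathbb E\left[\varphi\left(\frac{\sum_{k\le d}G_k+n^{-1/2}\sum_{l\le n}G_l'}{\sqrt{d+1}}\right)\varphi(G_1')\prod_{k\le d}\varphi(G_k)\right].
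$$

We use the representation $\varphi(x)=\frac2\pi\int_0^\infty e^{-3\omega^2/2}\,\omega^{-1}\sin(\omega x)\,d\omega$. For $s\ge0$ it gives $\mathbb E[\varphi(G_1)e^{isG_1}]=ib(s)$, where

$$
b(s)=\frac2\pi e^{-s^2/2}\int_0^\infty e^{-2\omega^2}\frac{\sinh(\omega s)}\omega\,d\omega\ge cse^{-s^2/2}.
$$

With $s=\omega/\sqrt{d+1}$, and because $d$ is even,

$$
\gamma=(-1)^{d/2}\frac2\pi\int_0^\infty\frac{e^{-3\omega^2/2}}\omega\,b(s)^d\,b(s/\sqrt n)\,e^{-s^2(n-1)/(2n)}\,d\omega.
$$

The lower bound on $b$ yields $|\gamma|\ge c_d/\sqrt n$. ∎

### C2. Kullback–Leibler risk

Take $m=m_{\rm KL}$ and let $\sigma$ be uniform. Write $\mathcal I_i=I(\sigma;y_1,\dots,y_i)$.

The entries of $\sigma$ are independent. So $\mathcal I_N$ is at most the sum, over the entries, of the information about that entry given all the others. By Lemma C.1, $\mathcal I_N\le0.1B$.

Now let $N'=\lceil40m^2/\gamma^2\rceil\le C_dm^2n$. By Chebyshev's inequality, the sample version of (C.1) from $N'$ respondents recovers each entry with error probability at most $0.1$. Fano's inequality gives $\mathcal I_{N'}\ge0.3B$. In particular, $N'>N$.

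The Bayes risk from $i$ respondents is $\mathcal I_{i+1}-\mathcal I_i$. This is nonincreasing in $i$, because $\mathbb H(y_{i+1}\mid y_1,\dots,y_i)$ is nonincreasing for an exchangeable sequence. Hence

$$
\mathcal R_{\rm KL}(\mathcal P_J^{\rm lin},N)\ge\frac{\mathcal I_{N'}-\mathcal I_N}{N'}\ge\frac{0.2B}{N'}\ge c_d\frac Jm\ge c_d\sqrt{J^3/N}.
$$

### C3. Hellinger risk

Take $m=m_{\rm H}$. Suppose that $\sigma$ and $\sigma'$ differ in $\Delta$ entries. Put

$$
t_j=\sum_{S,l}\frac{\sigma_{jSl}-\sigma_{jSl}'}2\,A_l'\prod_{k\in S}A_k,\qquad \mathcal T=\sum_jX_jt_j.
$$

Then $\sum_j\mathbb Et_j^2=\Delta$, and (C.1) gives $|\mathbb E_\sigma\mathcal T-\mathbb E_{\sigma'}\mathcal T|=\Delta|\gamma|/m$.

Given $G'$ and all $|G_k|$, the function $x_j$ is a polynomial of degree $d$ in the signs of the $G_k$. It has $m$ coefficients, each at most $1/(2m)$ in absolute value. By (F4), $\|x_j\|_4^2\le3^d/m$ and $\|t_j\|_4^2\le3^{d+1}\mathbb Et_j^2$. Under either model, conditional independence and $m\ge J$ now give

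$$
\mathbb E\mathcal T^2\le\sum_j\mathbb Et_j^2+J\sum_j\|x_j\|_4^2\|t_j\|_4^2\le C_d\Delta.
$$

By the Cauchy–Schwarz inequality,

$$
(\mathbb E_\sigma\mathcal T-\mathbb E_{\sigma'}\mathcal T)^2\le2h^2(P_\sigma,P_{\sigma'})\,(\mathbb E_\sigma\mathcal T^2+\mathbb E_{\sigma'}\mathcal T^2).
$$

Therefore $h^2(P_\sigma,P_{\sigma'})\ge c_d\Delta/(m^2n)$.

We finish with Assouad's argument. Given an estimator $\hat P$, let $\hat\sigma$ minimize $h(P_{\hat\sigma},\hat P)$. Then $h(P_\sigma,P_{\hat\sigma})\le2h(P_\sigma,\hat P)$. By Lemma C.1 and Pinsker's inequality, the $N$-sample laws of neighboring models are within total variation distance $1/4$. Under the uniform prior, each entry of $\hat\sigma$ is therefore wrong with probability at least $3/8$. It follows that

$$
\mathcal R_{\rm H}(\mathcal P_J^{\rm lin},N)\ge\frac{c_dB}{m^2n}\ge c_d\frac Jm\ge c_d\min\big(1,\sqrt{J^3/N}\big).\qquad∎
$$

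## D. Proof of Theorem 3.2

Fix an integer $1\le m\le N$ and put $D=Jm\le N^2$. Let $\mathcal C$ be the class of models with a standard normal $G\in\mathbb R^D$ and IRFs

$$
\tilde\pi_j(G)=\frac1{m+2}\Big(1+\sum_{a=1}^m\mathbf 1\{\langle w_{ja},G\rangle\ge\tau_{ja}\}\Big),\qquad |w_{ja}|=1.
$$

### D1. Reduction to finitely many atoms

Given $P\in\mathcal P_J$, draw $m$ independent atoms from each $\mu_j$ and form these IRFs. The directions span at most $D$ dimensions, so the resulting distribution $\tilde P$ belongs to $\mathcal C$. Write $\tilde{\mathbb E}$ for expectation over this draw.

A Binomial($m,p$) variable $X$ satisfies $\mathbb E\{p/(1+X)\}\le1/(m+1)$. Apply this to successes and to failures. By Jensen's inequality, for all $y$ and $G$,

$$
\tilde{\mathbb E}\log\tilde P(y\mid G)\ge\log P(y\mid G)-J/m.
$$

If $P(y)>0$, apply Jensen's inequality again, under the posterior of $G$ given $y$ in the model $P$. This gives $\tilde{\mathbb E}\log\tilde P(y)\ge\log P(y)-J/m$, which is trivially true when $P(y)=0$.

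The distribution $\tilde{\mathbb E}\tilde P$ has IRFs $(1+m\pi_j)/(m+2)$. It is within total variation distance $J/m$ of $P$, so $h^2(P,\tilde{\mathbb E}\tilde P)\le2J/m$. By convexity and the triangle inequality,

$$
\tilde{\mathbb E}\,h^2(\tilde P,P^*)\ge\tfrac12h^2(P,P^*)-2J/m.
$$

For every data set, the supremum in (2) is therefore at most $\mathcal Z+3NJ/m$, where

$$
\mathcal Z=\sup_{\tilde P\in\mathcal C}\{\ell(\tilde P)-\ell(P^*)+Nh^2(\tilde P,P^*)\}.
$$

### D2. A uniform likelihood bound

Partition the atoms of $\mathbb R^D$ as follows. Those with $\tau>N^4$ form one class, and those with $\tau<-N^4$ form another. Divide the rest into at most $N^{CD}$ classes of diameter $N^{-11}$. Within a class, the half-spaces agree outside the union of $\{|G|>N^4\}$ and a slab of width $4N^{-7}$. This union has Gaussian measure at most $N^{-4}$.

The class $\mathcal C$ is thereby divided into at most $N^{CD^2}$ cells. Within a cell, the IRFs of different models agree outside a set $E$ of Gaussian measure at most $N^{-2}$.

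Fix a cell, and let $\nu$ denote standard Gaussian measure. The function

$$
p(y)=\int_{E^c}\tilde P(y\mid G)\,d\nu(G)
$$

is the same for every model in the cell, and $p\le\tilde P$. For $S\subset\{1,\dots,N\}$, put

$$
p_S(y_S)=\int_{E^S}\sup_{\tilde P\in\mathcal C}\prod_{i\in S}\tilde P(y_i\mid G_i)\prod_{i\in S}d\nu(G_i).
$$

For fixed $(G_i)_{i\in S}$, (F5) shows that the supremum involves at most $N^{CD^2}$ distinct probability distributions of $y_S$. Hence $p_S$ has total mass at most $N^{CD^2}N^{-2|S|}$. Every model in the cell satisfies

$$
\prod_{i=1}^N\tilde P(y_i)\le\sum_Sp_S(y_S)\prod_{i\notin S}p(y_i).
$$

Let $\varrho=\sum_y\sqrt{p(y)P^*(y)}$. Take square roots term by term and apply the Cauchy–Schwarz inequality to each $p_S$. This gives

$$
\mathbb E\sup_{\text{cell}}e^{\{\ell(\tilde P)-\ell(P^*)\}/2}\le N^{CD^2}\sum_SN^{-|S|}\varrho^{N-|S|}=N^{CD^2}(\varrho+1/N)^N\le N^{CD^2}e^{1-N(1-\varrho)}.
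$$

Since $p\le\tilde P$, every model in the cell has $h^2(\tilde P,P^*)\le2(1-\varrho)$. Summing over the cells gives $\mathbb Ee^{\mathcal Z/2}\le N^{CD^2}$, and hence $\mathbb E\mathcal Z\le CJ^2m^2\log N$.

The left side of (2) is thus at most $CJ^2m^2\log N+3NJ/m$. Taking $m=\lceil\{N/(J\log N)\}^{1/3}\rceil$ proves (2).

For any fixed $P\in\mathcal M$, we have $\ell(\hat P)\ge\ell(P)$ and $\mathbb E\{\ell(P^*)-\ell(P)\}=N\,\mathrm{KL}(P^*\|P)$. Inequality (3) follows from (2). ∎
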